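# The Price of Removing Double Descent from Maximum Manifold Capacity Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Manifold Capacity Representations (MMCR) trains a network to maximize the nuclear norm of $P$ view-averaged embeddings in $D$ dimensions. Schaeffer et al. found that the relative gap to the largest possible value, the *percent error*, peaks at $P=D$. We ask what it takes to remove this gap. Batches are i.i.d., and the network may share information across a batch, as batch normalization does, but may not use a datum's position.

When $P<2D$ or $D$ divides $P$, we determine exactly how much shared information zero error requires. Perfect hashing is optimal, although the network may output arbitrary unit vectors. If the error need only vanish as $D\to\infty$ with $P/D\to\gamma$, the cost per datum rises to one nat at $\gamma=1$, stays there on $[1,2)$, and drops discontinuously at $\gamma=2$ and $\gamma=3$. We determine it for all $\gamma\le3$ and all integers $\gamma$, and bracket it elsewhere. At $P=D$, sharing $o(P)$ nats leaves a limiting error of at least $1-8/(3\pi)\approx15.1\%$. The lower bounds hold for every data distribution. The constructions assume an augmentation-invariant feature with a continuous distribution.

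## 1 Introduction

Multi-view self-supervised learning (MVSSL) trains a network to give similar embeddings to transformations of one datum while keeping different data apart. MMCR [1] does both with a single term, the nuclear norm of a batch of view-averaged embeddings.

Schaeffer et al. [2] showed that invariant, uniformly distributed embeddings reach the largest possible nuclear norm up to a relative error of $O(P/D)$ or $O(D/P)$. These estimates give no information at $P=D$. In their experiments the error peaked there, in a form of double descent, and fell as a power of compute.

Can a better network remove the peak? Zero error requires the embeddings of a random batch to fit together perfectly. A network with batch normalization can coordinate them, because each embedding depends on statistics of the whole batch. We measure how much coordination is needed. Our contributions are:

1. We find the exact information cost of zero error when $P<2D$ or $D\mid P$ (Theorem 3.6). This covers all 25 pairs $(P,D)$ in the double descent experiment of [2].
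2. We show that the same cost per datum is needed for vanishing error in high dimension. The result is sharp for ratios $\gamma\le3$ and integer ratios, and it exhibits plateaus and jumps (Theorem 4.1).
3. We prove a finite-size error floor for all $P$ and $D$. At $P=D\to\infty$, a small budget of $\beta$ nats per datum improves on uniform embeddings by at least order $\beta$ and at most order $\beta\log(1/\beta)$ (Section 5).
4. At $P=D$, we show that $\Theta(P/\log P)$ batch statistics of $\Theta(\log P)$ bits each are necessary and sufficient to reach any fixed positive error below $1-8/(3\pi)$ (Theorem 6.1).

Achievability always uses Assumption H below. It concerns measurable maps, with no claim about what gradient descent finds.

## 2 Preliminaries

### 2.1 Maximum Manifold Capacity Representations

Let $Y_1,\dots,Y_P$ be i.i.d., where $Y_p$ consists of a datum and its $K$ views. Each view is embedded in $\mathbb S^{D-1}$. The *center* $c_p$ is the average of these $K$ embeddings, so $\|c_p\|\le1$. Let $C$ have rows $c_p^T$, and put $S=C^TC$. The MMCR loss is $-\|C\|_*$.

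Write $n=\min(P,D)$ and $N=\max(P,D)$. The expectation of the percent error of [2] is
$$\varepsilon=1-\frac{\mathbb E\|C\|_*}{\sqrt{Pn}}.$$
The normalized singular values $x_i=\sigma_i(C)\sqrt{D/N}$, for $i\le n$, satisfy
$$\varepsilon=1-\frac1n\mathbb E\sum_i x_i,\qquad \frac1n\sum_i x_i^2\le1,\qquad \frac1n\mathbb E\sum_i(1-x_i)^2\le2\varepsilon.\tag{1}$$

For $P\le D$, zero error therefore means that the centers are orthonormal. For $P\ge D$, it means that they form a *unit-norm tight frame*: $\|c_p\|=1$ and $S=(P/D)I$. Such frames exist whenever the number of vectors is at least the dimension [3].

Logarithms are natural unless marked, $(N)_j=N!/(N-j)!$, and all spaces are standard Borel.

### 2.2 Networks That Share Information Across a Batch

**Definition 2.1 (Leakage).** A *network* consists of a message $M$, which is a possibly random function of the batch, and a measurable map that embeds each view $v$ as $f(v,M)\in\mathbb S^{D-1}$. Its *leakage* is
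$$b=I(M;Y_1,\dots,Y_P).$$

For batch normalization in training mode, $M$ lists the batch means and variances of all layers. With frozen statistics, $b=0$. The map $f$ does not receive the position $p$, since otherwise it could ignore the data and output a fixed frame.

**Assumption H (constructions only).** There is a measurable feature $\xi$ that takes the same value on all views of a datum and is uniform on $[0,1]$.

Any invariant real feature with a continuous distribution can be transformed into such a $\xi$. In particular, for $D\ge2$, Assumption H follows from the hypothesis of [2] that some network has perfect reconstruction and perfect uniformity.

## 3 The Information Cost of Zero Error in Maximum Manifold Capacity Representations

We first turn leakage into a statement about the centers. Relabel the batch by an independent uniformly random permutation, which does not change the loss. Given $M=m$, the centers then have an exchangeable law $\nu_m$, with one-point marginal $\mu_m$.

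**Proposition 3.1.** Every network satisfies
$$b\ \ge\ \mathbb E\,\mathrm{KL}(\nu_M\,\|\,\mu_M^{\otimes P})=\sum_{p=1}^P I(c_p;c_{<p}\mid M).\tag{2}$$

*Proof.* We have $b=\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y\mid M)\,\|\,\mathrm{Law}(Y))$. For fixed $m$, relabelling and computing centers sends the first law to $\nu_m$ and the second to a product $\lambda_m^{\otimes P}$. Apply data processing and the identity
$$\mathrm{KL}(\nu_m\|\lambda_m^{\otimes P})=\mathrm{KL}(\nu_m\|\mu_m^{\otimes P})+P\,\mathrm{KL}(\mu_m\|\lambda_m).$$
The equality in (2) is the chain rule. ∎

Our lower bounds use leakage only through (2). They therefore also hold for batches drawn without replacement from $n_0$ data, if we add to $b$ the divergence $\log(n_0^P/(n_0)_P)$ from i.i.d. sampling.

The construction is the classical brute-force search for a perfect hash function [4, 5].

**Proposition 3.2.** Assume H. Fix unit vectors $v_1,\dots,v_m$ and an integer $k$ with $km\ge P$. Let $q$ be the probability that $P$ independent uniform labels in $[m]$ use no label more than $k$ times. There are networks whose centers are almost surely among the $v_i$, each used at most $k$ times, with leakage at most $\log(1/q)+\eta$ for any $\eta>0$.

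*Proof.* Split the binary digits of $\xi$ to obtain independent uniform labels $h_1(\xi),h_2(\xi),\dots\in[m]$. Call $j$ *good* if $h_j$ uses no label more than $k$ times on the batch. Indices are good independently with probability $q$. The message will be a good index, and the embedding is $v_{h_M(\xi)}$.

Let $T\sim\mathrm{Bin}(J,q)$ count the good indices in $[J]$. Choose $M$ uniformly among them. If $T=0$, take the first good index after $J$, whose distance from $J$ is geometric. As $J\to\infty$,
$$H(M)\le\log J+o(1),\qquad H(M\mid Y)=\mathbb E\log\max(T,1)\ge\log(qJ)-o(1),$$
where the last step uses exponential concentration of $T$. Subtracting proves the claim. ∎

For $P\le D$, the matching lower bound comes from a determinant.

**Proposition 3.3.** For every network and every $u\ge0$,
$$\mathbb E\sum_i\log(1+ux_i^2)\le b+\log Z(u),\qquad Z(u)=\sum_{j=0}^n\binom nj(N)_j\Big(\frac uN\Big)^j.$$

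*Proof.* The sum on the left is $\log\det(I+\tfrac{uD}{N}S)$. Let $\Sigma=\int cc^T\,d\mu_m$, so that $\operatorname{Tr}\Sigma\le1$. By Cauchy–Binet, $j$ independent samples from $\mu_m$ have expected Gram determinant $j!\,e_j(\Sigma)$, where $e_j$ is the elementary symmetric polynomial of the eigenvalues. Maclaurin's inequality gives $e_j(\Sigma)\le\binom DjD^{-j}$. Expanding in principal minors,
$$\mathbb E_{\mu_m^{\otimes P}}\det\big(I+\tfrac{uD}{N}S\big)\le\sum_j\binom Pj\binom Dj\,j!\,\Big(\frac uN\Big)^j=Z(u).$$
Now apply the Gibbs inequality $\mathbb E_\nu\log g\le\mathrm{KL}(\nu\|\lambda)+\log\mathbb E_\lambda g$, average over $M$, and use (2). ∎

For $P>D$ we need a different argument. In a tight frame, the squared inner products of any unit vector with the frame sum to $P/D$. If that vector belongs to the frame, one of the terms equals one. We will detect this difference while revealing the frame in random order. This takes two facts about random subsets. Write $w(A)=\sum_{q\in A}w_q$.

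**Proposition 3.4.** Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing and superadditive. Let $w_1,\dots,w_\ell\ge0$ have sum at most $\gamma$, and let $A_t$ be a uniform $t$-element subset of $[\ell]$. Then
$$\sum_{t=1}^\ell\frac1t\,\mathbb E\,\Phi(w(A_t))\le\Phi(\gamma).$$

*Proof.* A given $t$-element set is a cycle of a uniform permutation of $[\ell]$ with probability $(t-1)!(\ell-t)!/\ell!=1/\big(t\binom\ell t\big)$. The left side is therefore the expected sum of $\Phi(w(A))$ over the cycles $A$. The cycles partition $[\ell]$, so this sum is at most $\Phi(\gamma)$. ∎

For $\gamma\ge1$, write $\gamma=k+\alpha$ with $k=\lfloor\gamma\rfloor$. We use the mixed-integer rounding function of integer programming [6]:
$$\Phi_\alpha(r)=\lfloor r\rfloor+\frac{(r-\lfloor r\rfloor-\alpha)_+}{1-\alpha}.$$
It is nondecreasing and Lipschitz. Also $\Phi_\alpha(r+1)=\Phi_\alpha(r)+1$, $\Phi_\alpha(\gamma)=k$, and $\Phi_0(r)=r$.

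It is superadditive because $r-\Phi_\alpha(r)=\min_{z\in\mathbb Z}h(r-z)$ for the sublinear function $h(s)=\max\{s,-\alpha s/(1-\alpha)\}$, and this minimum is subadditive in $r$.

Put $a_k=(\log k!)/k$.

**Proposition 3.5.** Let $w\in[0,1]^{\ell-1}$ have sum $\gamma-1$. Choose a size uniformly from $\{0,\dots,\ell-1\}$, and then a uniform subset $A\subseteq[\ell-1]$ of that size.

(a) We have $\mathbb E\log(1+w(A))\ge(1-\alpha)a_k+\alpha a_{k+1}$.

(b) If $k\le2$, then $\mathbb E\log\Phi_\alpha(1+w(A))\ge a_k$.

*Proof.* (a) The set $A$ has the law of the elements preceding one extra element in a uniform ordering. So for a zero–one vector $\zeta$ with $j$ ones, $\zeta(A)$ is uniform on $\{0,\dots,j\}$, and $\mathbb E\log(1+\zeta(A))=a_{j+1}$.

With an independent $U$ uniform on $[0,1)$, set
$$\zeta_q=\lfloor U+w_1+\dots+w_q\rfloor-\lfloor U+w_1+\dots+w_{q-1}\rfloor.$$
This zero–one vector has mean $w$. It has $k-1$ ones with probability $1-\alpha$, and $k$ ones otherwise. Jensen's inequality in $U$ gives (a).

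(b) Let $V=\Phi_\alpha(w(A))$, so that the quantity to bound is $\mathbb E\log(1+V)$. For $k=1$, use $V\ge0=a_1$.

For $k=2$, we have $\Phi_\alpha(r)+\Phi_\alpha(1+\alpha-r)=1$ on $[0,1+\alpha]$. Since $A$ and its complement have the same law, $V\in[0,1]$ has mean $1/2$. Hence $\mathbb E\log(1+V)\ge(\mathbb EV)\log2=a_2$. ∎

**Theorem 3.6.** Suppose that $P<3D$ or $D\mid P$. With $k=\lfloor P/D\rfloor$, define
$$L(P,D)=\begin{cases}\log\dfrac{D^P}{(D)_P}&\text{if }P\le D,\\[3mm]\log\dfrac{(P/k)^P\,(k!)^{P/k}}{P!}&\text{if }P\ge D.\end{cases}$$
Every network with $\varepsilon=0$ has $b\ge L(P,D)$. If also H holds, and either $P\le D$ or $k\mid P$, then $L(P,D)$ is the infimum of the leakage over zero-error networks.

*Proof.* *Construction.* For $P\le D$, apply Proposition 3.2 to an orthonormal basis, allowing each vector once. For $P\ge D$, apply it to a unit-norm tight frame of $P/k\ge D$ vectors, allowing each $k$ times. Every vector is then used exactly $k$ times. In both cases $\varepsilon=0$ and $q=e^{-L(P,D)}$.

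*Lower bound for $P\le D$.* All $x_i$ equal one, so Proposition 3.3 gives $b\ge P\log(1+u)-\log Z(u)$. Let $u\to\infty$.

*Lower bound for $P\ge D$.* Let $\gamma=P/D=k+\alpha$. Given $M$, draw $c_0\sim\mu_M$ independently of the batch. It is almost surely a unit vector. For $t=P-p+1$ and a unit vector $c$, define
$$R_p(c)=\gamma-\sum_{q=1}^{p-1}\langle c,c_q\rangle^2,\qquad \phi_p(c)=\frac{P}{kt}\,\Phi_\alpha(R_p(c)).$$
The function $\phi_p$ depends only on $c_{<p}$. The Gibbs inequality and $\log z\le z-1$ give the standard variational bound [7]
$$I(c_p;c_{<p}\mid M)\ge\mathbb E\log\phi_p(c_p)+1-\mathbb E\,\phi_p(c_0).\tag{3}$$

Because the frame is tight, $R_p(c)=\sum_{q\ge p}\langle c,c_q\rangle^2$. The weights $\langle c_0,c_q\rangle^2$ are exchangeable and sum to $\gamma$. Proposition 3.4 therefore yields
$$\sum_p\mathbb E\,\phi_p(c_0)\le\frac Pk\,\Phi_\alpha(\gamma)=P.$$

The weights $\langle c_p,c_q\rangle^2$, for $q\ne p$, are also exchangeable, and their law does not depend on $p$. They lie in $[0,1]$ and sum to $\gamma-1$. Moreover, $R_p(c_p)$ is one plus the sum of $t-1$ of them. Apply Proposition 3.5(a) if $\alpha=0$, and Proposition 3.5(b) otherwise, to get
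$$\sum_p\mathbb E\log\Phi_\alpha(R_p(c_p))\ge Pa_k.$$

Summing (3) and using (2),
$$b\ge\sum_{t=1}^P\log\frac{P}{kt}+Pa_k=L(P,D).\qquad∎$$

For example, zero error at $P=D=1024$ costs about $1020$ nats per batch. The theorem also has a consequence that does not mention networks.

**Corollary 3.7.** Let $P\ge D$, with $P<3D$ or $D\mid P$. Under any distribution on $\mathbb S^{D-1}$, $P$ independent samples form a tight frame with probability at most $e^{-L(P,D)}$. The bound is attained when $\lfloor P/D\rfloor$ divides $P$.

*Proof.* Suppose the event has probability $q>0$. Conditioning on it gives an exchangeable law at divergence $\log(1/q)$ from a product law. So (2) holds with constant $M$ and $b=\log(1/q)$, and the proof above applies. For equality, sample uniformly from a unit-norm tight frame of $P/k$ vectors. ∎

## 4 Double Descent in the Information Cost of Maximum Manifold Capacity Representations

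Exactly zero error is a rigid requirement. We next show that tolerating a vanishing error saves nothing to leading order. Put
$$\beta_k=1+a_k-\log k.$$
Then $\beta_1=1$, $\beta_2\approx0.653$, $\beta_3\approx0.499$, $\beta_4\approx0.408$, and $\beta_k\sim\log(2\pi k)/(2k)$.

**Theorem 4.1.** Let $D\to\infty$ with $P/D\to\gamma\in(0,\infty)$. Let $\beta^*$ be the infimum of $\liminf b/P$ over sequences of networks with $\varepsilon\to0$. Under H,
$$\beta^*=\begin{cases}1+\dfrac{1-\gamma}{\gamma}\log(1-\gamma)&\text{if }0<\gamma<1,\\[2mm]1&\text{if }1\le\gamma<2,\\[1mm]1-\tfrac12\log2&\text{if }2\le\gamma<3,\\[1mm]\beta_\gamma&\text{if }\gamma\text{ is an integer}.\end{cases}$$
For the remaining $\gamma$, we have $\beta_{\lceil\gamma\rceil}\le\beta^*\le\beta_{\lfloor\gamma\rfloor}$. The lower bounds do not need H.

By passing to subsequences, a fixed leakage rate below the lower bound keeps the error bounded away from zero. The peak in the loss thus reappears in the cost of removing it. That cost does not fall at all until the batch is twice the dimension.

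The proof is in Appendix A. The intuition for the steps is that a frame with $S=\gamma I$ can contain a vector at most $\lfloor\gamma\rfloor$ times. Hashing becomes cheaper only when one more repetition is allowed. The lower bound shows that, for the ratios listed, the continuous freedom in choosing a tight frame offers no further saving.

The main obstacle is that small percent error permits a few very large eigenvalues of $S$, which can distort every sum $R_p$. We remove their effect by projecting away the span of the first $o(P)$ centers.

## 5 Limits on Compute Scaling in Maximum Manifold Capacity Representations

We now consider leakage far below the threshold. For $0<\rho\le1$, let $\mathrm{MP}_\rho$ be the Marchenko–Pastur law with mean one and support $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$. Put
$$\varepsilon_0(\rho)=1-\int\sqrt s\,d\mathrm{MP}_\rho(s),\qquad\text{so that}\quad\varepsilon_0(1)=1-\frac8{3\pi}.$$
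For independent uniform centers with $n\to\infty$ and $n/N\to\rho$, the empirical law of the $x_i^2$ converges to $\mathrm{MP}_\rho$ [8]. By the second-moment bound in (1), their error converges to $\varepsilon_0(\rho)$.

**Theorem 5.1.** For all $P,D$, every network with finite leakage satisfies
$$\varepsilon\ \ge\ \varepsilon_0(n/N)-\frac\theta6\left(1+\log\Big(1+\frac{12}\theta\Big)\right),\qquad\theta=\frac{b+1+\frac12\log N}{n}.$$

Appendix B gives the proof. The idea is to bound each singular value from above by a positive combination of its square and the logarithms in Proposition 3.3. A combination of total weight $O(T)$ is accurate to $O(e^{-T})$ on the Marchenko–Pastur support.

At $P=D=1024$, a network with frozen statistics has $\varepsilon\ge14.4\%$. If batches are drawn without replacement from $10^5$ data, it still has $\varepsilon\ge13.7\%$. No amount of compute takes such a network below these floors.

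The dependence on small leakage is optimal up to the logarithm. Assume H and let $P=D$. Use the hashing network with probability $\beta$, and invariant uniform embeddings otherwise, deciding by an independent coin included in $M$. This multiplies the hashing leakage by $\beta$. So for $0<\beta\le1$, the least error achievable with $b\le\beta P$ lies, up to $o(1)$, between
$$\Big(1-\frac8{3\pi}\Big)-\frac\beta6\left(1+\log\Big(1+\frac{12}\beta\Big)\right)\qquad\text{and}\qquad(1-\beta)\Big(1-\frac8{3\pi}\Big).$$

## 6 Batch Statistics in Maximum Manifold Capacity Representations

Proposition 3.2 searches over hash functions, whereas normalization layers only compute sums over the batch. One round of sums already gives the right order of magnitude.

**Theorem 6.1.** Let $P=D\ge2$.

(a) Suppose that $M$ consists of $J$ statistics of $w$ bits each. Reaching a fixed error below $1-8/(3\pi)$ requires $Jw=\Omega(P)$ as $P\to\infty$.

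(b) Assume H, let $0<\eta<1$, and put $r=\lceil\log_2P\rceil$. There is a network with $\varepsilon\le2\eta$ whose message consists of $J=\lceil P/(\eta r)\rceil$ batch sums of fixed features, each stored in $2r$ bits.

*Proof.* Part (a) follows from $b\le Jw\log2$ and Theorem 5.1.

For (b), use $\xi$ to give each datum a uniform cell $(j_p,i_p)\in[J]\times\{0,\dots,r-1\}$. The message is
$$T_j=\sum_p2^{i_p}\mathbf 1\{j_p=j\}<2^{2r},\qquad j\in[J].$$
Addition cannot increase the total number of binary ones, so the $T_j$ contain at most $P$ ones. Number them in a fixed order. A datum outputs the basis vector $e_t$ if bit $i_p$ of $T_{j_p}$ is the $t$-th one. If that bit is zero, it outputs $e_1$.

Call $p$ *clean* if the other data with $j_q=j_p$ and $i_q\le i_p$ contribute less than $2^{i_p}$ in total. Their expected contribution is less than $2\eta\,2^{i_p}$, so $p$ is clean with probability at least $1-2\eta$.

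A clean datum is alone in its cell and receives no carry, so its bit is one. Clean data therefore get distinct basis vectors, and $\|C\|_*$ is at least their number. ∎

## 7 Relationship to Perfect Hashing, Random Frames and Batch Normalization

The closest earlier results are the space bounds for perfect hashing of Mehlhorn [4], Mairson [5], and Fredman and Komlós [9]. Hermann et al. [10] give a recent account, including the constant $\beta_k$. Those bounds count assignments to discrete bins of fixed capacity. They do not apply to general tight frames, whose vectors can be nonorthogonal and can vary continuously for a fixed message. The new content of Theorems 3.6 and 4.1 is the lower bound in this larger class. Numbering occupied bits, as in Theorem 6.1, comes from fingerprint hashing [11].

Work on random frames proves approximate tightness when the number of samples is large relative to the dimension [12, 13]. Corollary 3.7 bounds the probability of exact tightness over all distributions. Its case $P=D$ also follows from the known extremal property of expected Gram determinants [14].

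Several tools are borrowed. The random-order chain rule follows Radhakrishnan's proof of Brégman's theorem [15]. The polynomial $Z$ is a rescaled Laguerre polynomial, familiar from expected characteristic polynomials [16], and its limit is the log-determinant formula of Verdú and Shamai [17]. The projection step in Appendix A is a linear analogue of conditioning on a few variables to reduce correlations [18].

That batch normalization can let self-supervised networks cheat is known empirically [19, 20]. Daneshmand et al. [21] prove, under a linear independence assumption, that deep random linear networks with batch normalization approximately orthogonalize a batch when sufficiently wide. Our bounds measure the information that any mechanism must share to reach small MMCR error.

## 8 Discussion

At a fixed ratio $P/D$, the uniform embeddings analyzed in [2] are asymptotically optimal among networks that leak $o(P)$ nats. Under H, at most one nat per datum is enough to make their error vanish.

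This matters for interpreting percent error, which is also used to compare models [22]. When $P\le D$ or $D\mid P$, our zero-error networks output only $D$ distinct vectors. The mutual information between the embeddings of two views is then at most $\log D$. A perfect training-mode loss therefore does not imply uniformity. Conversely, an expected error below the zero-leakage floor certifies leakage, and Theorem 5.1 bounds the amount from below.

Two gaps remain. For noninteger $\gamma>3$, we conjecture that $\beta^*=\beta_{\lfloor\gamma\rfloor}$, but prove only the bracket in Theorem 4.1. We also do not know whether the logarithm in Theorem 5.1 is necessary.

## Appendix A: Proof of Theorem 4.1

### A.1 Upper bounds

For $\gamma<1$, apply Theorem 3.6 and Stirling's formula.

For $\gamma\ge1$, put $k=\lfloor\gamma\rfloor$, $m=\lceil P/k\rceil$ and $D'=\min(m,D)$. Then $km/P\to1$ and $D'/D\to1$. Apply Proposition 3.2 to a unit-norm tight frame of $m$ vectors in $\mathbb R^{D'}\subseteq\mathbb R^D$. Since $\operatorname{Tr}S=P$ and $S\preceq(km/D')I$,
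$$\|C\|_*\ge\frac{\operatorname{Tr}S}{\sigma_{\max}(C)}\ge(1-o(1))\sqrt{PD}.$$
Thus $\varepsilon\to0$.

If $km$ labels use each value exactly $k$ times, the first $P$ use none more than $k$ times. Hence $q\ge(km)!/(m^{km}(k!)^m)$, and Stirling's formula gives $\log(1/q)\le(\beta_k+o(1))P$.

### A.2 Lower bound for $\gamma<1$

For $\tau>0$, we have $1/(N-j)!\le e^{\tau N}(\tau N)^{j-N}$. Also $N!\le e\sqrt N(N/e)^N$. Therefore
$$Z(u)\le e\sqrt N\,e^{N(\tau-1-\log\tau)}(1+u\tau)^n.$$
With $\rho=n/N$ and $\theta$ as in Theorem 5.1, Proposition 3.3 gives, for all $P,D$,
$$\frac1n\mathbb E\sum_i\log(1+ux_i^2)\le\theta+\frac{\tau-1-\log\tau}{\rho}+\log(1+u\tau).\tag{4}$$

Suppose $\gamma<1$ and $\varepsilon\to0$. Then $\rho\to\gamma$ and $\theta=b/P+o(1)$. The function $\log(1+ux^2)$ is Lipschitz in $x$, so by (1) the left side of (4) tends to $\log(1+u)$. Take $\tau=1-\gamma$ and then let $u\to\infty$. This gives
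$$\liminf\frac bP\ge1+\frac{1-\gamma}\gamma\log(1-\gamma).$$

### A.3 Lower bound for $\gamma\ge1$

Suppose $\varepsilon\to0$. Let $H_+$ and $H_-$ be the positive and negative parts of $S-\gamma I$, and put
$$\delta=\frac1P\,\mathbb E\operatorname{Tr}(H_++H_-).$$
The eigenvalues of $S$ are the numbers $(N/D)x_i^2$, together with $D-n=o(D)$ zeros, and $N/D\to\gamma$. By (1) and Cauchy–Schwarz, $\frac1n\mathbb E\sum_i|x_i^2-1|\le2\sqrt{2\varepsilon}$. It follows that $\delta\to0$ and $\mathbb E\|c_p\|^2=\mathbb E\operatorname{Tr}S/P\to1$.

**Step 1: projection.** Let $Q_j$ be the orthogonal projection onto the complement of $\operatorname{span}(c_1,\dots,c_j)$, and let $r_j=Q_jc_{j+1}$. If $r_j\ne0$, then $Q_j-Q_{j+1}=r_jr_j^T/\|r_j\|^2$. Since $\|r_j\|\le1$, in all cases
$$r_j^TH_+r_j\le\operatorname{Tr}(H_+Q_j)-\operatorname{Tr}(H_+Q_{j+1}).$$
Sum over $0\le j<m:=\lceil P\sqrt\delta\,\rceil+1$ and take expectations. Some deterministic $j<m$ satisfies $\mathbb E\,r_j^TH_+r_j\le\delta P/m=o(1)$. Fix this $j=o(P)$, and set
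$$Q=Q_j,\qquad \ell=P-j,\qquad G=(M,c_1,\dots,c_j),\qquad y_p=Qc_{j+p}\quad(1\le p\le\ell).$$

The $y_p$ are exchangeable given $G$, and $\sum_py_py_p^T=QSQ$. By (2), the chain rule and data processing,
$$b\ge\sum_{p=1}^\ell I(y_p;y_{<p}\mid G).\tag{5}$$
Since $H_+$ is a symmetric function of the centers, $\mathbb E\,y_p^TH_+y_p$ is the same for every $p$ and tends to zero. Also $\operatorname{Tr}((I-Q)S)\le\gamma j+\operatorname{Tr}H_+$, whose expectation is $o(P)$. Hence $\mathbb E\|y_p\|^2\to1$, and so $\mathbb E\|y_p\|^4\to1$.

**Step 2: approximate frame identities.** Given $G$, draw $y_0$ from the conditional law of $y_1$, independently of the batch. Define
$$W_p=\sum_{q\in[\ell]\setminus\{p\}}\langle y_p,y_q\rangle^2,\qquad W_0=\sum_{q=1}^\ell\langle y_0,y_q\rangle^2.$$
We claim that
$$\mathbb E(W_p-\gamma+1)_+\to0,\qquad \mathbb E(\gamma-W_0)_+\to0.\tag{6}$$

The first limit follows from Step 1 and
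$$W_p=y_p^TSy_p-\|y_p\|^4\le\gamma+y_p^TH_+y_p-\|y_p\|^4.$$
For the second, $W_0=y_0^TSy_0\ge\gamma\|y_0\|^2-y_0^TH_-y_0$. Moreover,
$$\mathbb E[y_0y_0^T\mid G]=\frac{Q\,\mathbb E[S\mid G]\,Q}{\ell}\preceq\frac{\gamma I+Q\,\mathbb E[H_+\mid G]\,Q}{\ell}.$$
Conditional independence and $0\preceq H_-\preceq\gamma I$ give $\mathbb E\,y_0^TH_-y_0\le\gamma\delta P/\ell\to0$. This proves (6).

**Step 3: the tests.** Write $\gamma=k+\alpha$. If $\gamma<3$, take $\Phi=\Phi_\alpha$ and $a=a_k$. Otherwise take $\Phi(r)=r$ and $a=(1-\alpha)a_k+\alpha a_{k+1}$. Let $\Lambda$ be the Lipschitz constant of $\Phi$, which depends only on $\gamma$.

Fix $0<\eta<1$. For $t=\ell-p+1>\eta\ell$, define
$$R_p(y)=\Big(\gamma-\sum_{q=1}^{p-1}\langle y,y_q\rangle^2\Big)_+,\qquad\phi_p(y)=\frac{\ell}{t\,\Phi(\gamma)}\max\{\Phi(R_p(y)),\eta\}.$$
Apply the variational bound (3) to these terms of (5), and discard the other, nonnegative terms:
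$$b\ge\sum_{t>\eta\ell}\big(\mathbb E\log\phi_p(y_p)+1-\mathbb E\,\phi_p(y_0)\big).\tag{7}$$

*The independent vector.* Take the weights $\langle y_0,y_q\rangle^2$, and scale them down to sum $\gamma$ if $W_0>\gamma$. Call the result $w$. It is exchangeable, has sum at most $\gamma$, and satisfies
$$R_p(y_0)\le\sum_{q\ge p}w_q+(\gamma-W_0)_+.$$
Use Proposition 3.4, (6), $\Phi(\gamma)\ge1$ and $\sum_{t>\eta\ell}1/t\to\log(1/\eta)$. They give
$$\frac1\ell\sum_{t>\eta\ell}\mathbb E\,\phi_p(y_0)\le1+\eta\log(1/\eta)+o(1).\tag{8}$$

*The batch member.* Take the weights $\langle y_p,y_q\rangle^2$ for $q\ne p$, and adjust their sum to $\gamma-1$. If the sum is too large, scale them down. If it is too small, take a convex combination with the all-ones vector, which is possible once $\ell\ge\gamma$. The result $w'\in[0,1]^{\ell-1}$ is exchangeable, its law does not depend on $p$, and
$$R_p(y_p)\ge1+\sum_{q>p}w'_q-(W_p-\gamma+1)_+.$$
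The function $r\mapsto\log\max\{\Phi(r_+),\eta\}$ is nondecreasing and $(\Lambda/\eta)$-Lipschitz. It equals $\log\Phi(r)$ for $r\ge1$. By (6), uniformly in $p$,
$$\mathbb E\log\phi_p(y_p)\ge\log\frac\ell t+d_t-o(1),\qquad d_t=\mathbb E\log\frac{\Phi\big(1+\sum_{q>p}w'_q\big)}{\Phi(\gamma)}.$$
Each $d_t$ is nonpositive. By Proposition 3.5, their average over all $t\in[\ell]$ is at least $a-\log\Phi(\gamma)$. Therefore
$$\frac1\ell\sum_{t>\eta\ell}\mathbb E\log\phi_p(y_p)\ge1-\eta-\eta\log(1/\eta)+a-\log\Phi(\gamma)-o(1).\tag{9}$$

**Step 4: conclusion.** Insert (8) and (9) into (7), use $\ell/P\to1$, and then let $\eta\to0$:
$$\liminf\frac bP\ge1+a-\log\Phi(\gamma).$$
For $\gamma<3$ or integer $\gamma$, the right side is $\beta_k$. Otherwise it is
$$1+(1-\alpha)a_k+\alpha a_{k+1}-\log(k+\alpha).$$
On $[0,1]$, the derivative of this expression in $\alpha$ is at most
$$a_{k+1}-a_k-\frac1{k+1}=\frac{\log(k+1)-a_k-1}{k+1}.$$
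This is negative because $(k+1)^k/k!=\prod_{i=1}^k(1+1/i)^i<e^k$. So the expression is at least its value at $\alpha=1$, which is $\beta_{k+1}$. ∎

## Appendix B: Proof of Theorem 5.1

Let $\rho=n/N$ and $\psi(u)=\int(1+us)^{-1}\,d\mathrm{MP}_\rho(s)$. The Marchenko–Pastur equation [8] states that
$$\psi=\frac1{1+u\tau},\qquad\text{where }\tau=1-\rho+\rho\psi>0.$$
At this value of $\tau$, the partial derivative in $\tau$ of
$$\frac{\tau-1-\log\tau}\rho+\log(1+u\tau)$$
vanishes. Its total derivative in $u$ is therefore
$$\frac{\tau}{1+u\tau}=\frac{1-\psi}u=\int\frac{s}{1+us}\,d\mathrm{MP}_\rho(s).$$
The expression is zero at $u=0$, so it equals $\int\log(1+us)\,d\mathrm{MP}_\rho$. Inequality (4) becomes
$$\frac1n\mathbb E\sum_i\log(1+ux_i^2)\le\int\log(1+us)\,d\mathrm{MP}_\rho(s)+\theta\qquad(u\ge0).\tag{10}$$

For $T>0$, integrating the expansion $\coth z=1/z+\sum_{j\ge1}2z/(z^2+\pi^2j^2)$ gives
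$$g_T(x):=\int_0^x\coth(T/r)\,dr=\frac{x^2}{2T}+\sum_{j\ge1}\frac{T}{\pi^2j^2}\log\Big(1+\frac{\pi^2j^2x^2}{T^2}\Big).$$
The integral shows that $g_T(x)\ge x$ for all $x\ge0$, and that $g_T(x)\le x\coth(T/2)$ for $x\le2$. The coefficients of the logarithms are positive and sum to $T/6$.

Apply (10) to each logarithm, and use $\frac1n\sum_ix_i^2\le1=\int s\,d\mathrm{MP}_\rho$ for the quadratic term. Since $\mathrm{MP}_\rho$ is supported in $[0,4]$,
$$\begin{aligned}1-\varepsilon&\le\frac1n\mathbb E\sum_ig_T(x_i)\le\int g_T(\sqrt s)\,d\mathrm{MP}_\rho(s)+\frac{T\theta}6\\&\le(1-\varepsilon_0(\rho))\coth(T/2)+\frac{T\theta}6\le1-\varepsilon_0(\rho)+\frac2{e^T-1}+\frac{T\theta}6.\end{aligned}$$
Taking $T=\log(1+12/\theta)$ proves the theorem. ∎
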